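\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\QM}{\operatorname{QM}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sq}[1]{[#1]^2}

\title{Sharp Trade-offs between the Degree and the Size\\
of Putinar Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix an Archimedean quadratic module and a bound on the degree of the
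objective. A normalized objective with positivity margin $\delta$ is known
to have a Putinar certificate of degree $O(\ell^2/\sqrt\delta)$, where
$\ell=\log(2/\delta)$, whatever the \L ojasiewicz exponent $L$ of the
constraints. We determine what this costs in size, measured by the maximum
of the sum-of-squares multipliers on a fixed cube containing the feasible
set in its interior. For every $b\ge\ell$ there is a certificate of size
$e^{O(b)}$ and degree
\[
 O\Bigl(\frac{\ell^2}{\sqrt\delta}+\frac{\ell^4}{\delta b}
        +\delta^{-L/2}e^{-\sqrt b}\Bigr).
\]
For each integer $L\ge5$, one fixed problem shows that this is optimal for
all $b\ge\ell$, up to constant factors in the degree and in $b$. In the
worst case, the optimal degree therefore requires exponential size, and at
polynomial size the optimal degree exponent is $L/2$ instead of $1/2$. For
preorderings, and for modules with at most two generators, the sharp
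worst-case order is $\ell/\sqrt\delta+\ell^2/(\delta b)$. We also obtain
sharp worst-case errors for moment relaxations solved to a small
eigenvalue tolerance.
\end{abstract}

\section{Introduction}
\subsection{The degree--size problem}
Zhao and Gan~\cite{ZG} proved that the worst-case degree of a Putinar
certificate at positivity margin $\delta$ has order
$\delta^{-1/2}\log^2(2/\delta)$. Blomenhofer et al.~\cite{BGH} announced
the same order, with formally verified proofs. The exponent $1/2$ is
universal, whereas the earlier general polynomial bounds deteriorated with
the \L ojasiewicz exponent of the constraints. The size bound in~\cite{ZG},
however, is exponential in the degree. We ask whether the size can be
reduced, and how much degree must be paid for the reduction.

Put $Q=[-1,1]^n$ and $\|F\|=\max_Q|F|$. Fix generators
$g_1,\dots,g_m\in\R[x_1,\dots,x_n]$ such that
\begin{equation}\label{eq:setting}
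 \M=\QM(g_1,\dots,g_m)\ \text{is Archimedean},\qquad
 \varnothing\ne K=\{g_1\ge0,\dots,g_m\ge0\}\subset(-1,1)^n.
\end{equation}
The inclusion can be arranged by scaling, and an equality constraint is
entered as two inequalities. With $g_0=1$, a \emph{certificate} for $f$ is
an identity
\[
 f=\sum_{i=0}^m\sigma_ig_i
\]
in which each $\sigma_i$ is a sum of squares (SOS). Its \emph{degree} is
$\max_i\deg(\sigma_ig_i)$ and its \emph{size} is $\max_i\|\sigma_i\|$. We
write
\[
 f\in\M[d,b]
\]
when $f$ has a certificate of degree at most $d$ and size at most $e^b$.
A number $L\ge1$ is a \emph{\L ojasiewicz exponent} of the generators if,
for some constant $C$,
\begin{equation}\label{eq:loj}
 \dist(x,K)^L\le C\max\{0,-g_1(x),\dots,-g_m(x)\}\qquad(x\in3Q).
\end{equation}
Such an $L$ always exists. Throughout, $0<\delta\le1/2$ and
\begin{equation}\label{eq:Phi}
 \ell=\log(2/\delta),\qquad
 \Phi_L(\delta,b)=\frac{\ell^2}{\sqrt\delta}+\frac{\ell^4}{\delta b}
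                  +\delta^{-L/2}e^{-\sqrt b}.
\end{equation}

\begin{theorem}[Sharp degree--size trade-off]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Assume \eqref{eq:setting} and \eqref{eq:loj}, and fix $D\ge1$.
There is a constant $C$ such that, for every $b\ge\ell$,
\[
 \deg f\le D,\quad\|f\|\le1,\quad f|_K\ge\delta
 \quad\Longrightarrow\quad f\in\M\bigl[C\Phi_L(\delta,b),\,Cb\bigr].
\]
\item[(b)] Let $L\ge5$ be an integer. In the six variables
$\mathbf x=(x,y,u,x',y',v)$, put
\begin{equation}\label{eq:example}
 \M_L=\QM\bigl(x,\ y,\ u(xy+u^4),\ \ x',\ y',\ -x'y'-v^L,\ \
               \tfrac14-|\mathbf x|^2\bigr).
\end{equation}
These generators have least \L ojasiewicz exponent $L$, and the minimum of
$u-v$ on their feasible set is zero. There is $c>0$ such that, for all
sufficiently small $\delta$ and every $b\ge\ell$,
\[
 u-v+\delta\notin\M_L\bigl[c\,\Phi_L(\delta,b),\,cb\bigr].
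\]
\end{enumerate}
\end{theorem}

\subsection{The size measure and the meaning of sharpness}
The objective in (b) has norm at most $3$, so normalizing it changes only
constants. The condition $b\ge\ell$ loses nothing in the worst case,
because the example has no certificate of size $e^\ell$ in any degree.

Write $\sigma_i$ with a positive semidefinite Gram matrix $X_i$ in the
tensor Chebyshev basis. Integration against the Chebyshev measure and the
bound $|T_k|\le1$ give
\begin{equation}\label{eq:gram}
 2^{-n}\tr X_i\le\|\sigma_i\|\le(d+1)^n\tr X_i.
\end{equation}
Up to a power of the degree, size is thus the magnitude of the largest
Gram entry. The right-hand inequality also holds in the monomial basis,
so our lower bounds apply there as well. We make no claim about norms
that see only the values on $K$.

\subsection{Preorderings and quadratic modules}
We regard a preordering as the quadratic module generated by all
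squarefree products of the constraints. For preorderings the third term
of \eqref{eq:Phi} disappears. Put
\[
 \Psi(\delta,b)=\frac{\ell}{\sqrt\delta}+\frac{\ell^2}{\delta b}.
\]

\begin{theorem}[Preorderings and two generators]\label{thm:pre}
In Theorem~\ref{thm:main}(a), suppose that $\M$ is a preordering or that
$m\le2$. Then $f\in\M[C\Psi(\delta,b),Cb]$ for every $b\ge\ell$.

Conversely, let $\mathcal P$ be the preordering generated by
$u(x^2+u^4)$ and $\frac14-x^2-u^2$, whose feasible set is a half-disk in
$\{u\ge0\}$. Then $u+\delta\notin\mathcal P[c\,\Psi(\delta,b),b]$ for
some $c>0$, all sufficiently small $\delta$, and every $b\ge\ell$.
\end{theorem}

The two theorems give the following worst-case degrees. Here $L\ge5$ is an
integer and $C$ is sufficiently large in terms of the generators and $D$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
\text{Permitted size}&\text{Modules with exponent }L&\text{Preorderings}\\
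\hline
\delta^{-C}&\delta^{-L/2+o(1)}&\delta^{-1}\ell\\
\exp(C\ell^2)&\delta^{-1}\ell^2&\delta^{-1}\\
\exp(\delta^{-\alpha}),\ 0<\alpha\le\frac12
   &\delta^{\alpha-1}\ell^4&\delta^{\alpha-1}\ell^2\\
\text{unrestricted \cite{ZG,BGH}}&\delta^{-1/2}\ell^2&\delta^{-1/2}\ell
\end{array}
\]
Without a size restriction, the two columns differ by one logarithm. At
polynomial size they differ by an arbitrarily large power of $1/\delta$.
For an individual problem the effect can be stronger still. Put
\begin{equation}\label{eq:NL}
 \NN_L=\QM\bigl(x,\ y,\ -xy-v^L,\ \tfrac14-x^2-y^2-v^2\bigr).
\end{equation}

\begin{corollary}[A separation in three variables]\label{cor:sep}
Let $L\ge2$ be even and let $\delta\downarrow0$. Then $\delta-v$ has
\begin{enumerate}
\item[(i)] a certificate of degree $L$ and size $O(\delta^{1-L})$ in the
preordering of $\NN_L$;
\item[(ii)] a certificate of degree $O(\ell^2)$ in $\NN_L$ itself.
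\end{enumerate}
However, its certificates in $\NN_L$ of size $\exp(o(\ell^2))$ have degree
at least $\delta^{-L/2+o(1)}$.
\end{corollary}

\subsection{Proof architecture and the three terms}
As in~\cite{ZG}, the upper bound starts from a Stengle identity $ap=1+r$
with $p,r\in\M$ and then removes $p$. Section~\ref{sec:elim} performs the
removal within a prescribed size, by composing a Chebyshev polynomial with
a bounded polynomial of large slope. This gives the first two terms of
$\Phi_L$, provided that $b$ is at least of order $\ell^2$.

For smaller $b$, the Stengle identity of~\cite{ZG} is already too large.
Section~\ref{sec:local} builds a smaller one from refutations on cubes of
side about $R\delta^{L/2}$. A minimax argument cancels the large linear
parts of the constraints on each cube. The remaining system has a bounded
number of constraints, and its conditioning depends only on $R$. Its
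refutation has logarithmic size $O(\log^2R)$, which explains the third
term.

For the lower bound, Section~\ref{sec:growth} shows that a polynomial of
degree $d$ and size $e^b$ resolves the boundary of a cube only at scale
$1/(d\min\{b,d\})$. Section~\ref{sec:lower} combines these growth
estimates with the analytic obstruction of~\cite{ZG}.
Section~\ref{sec:pre} proves Theorem~\ref{thm:pre}.
Section~\ref{sec:cons} derives the consequences, including a trade-off for
a general class of minimizers without Lagrange multipliers.

\paragraph{Relation to earlier work.}
The first terms of $\Phi_L$ and $\Psi$, and their sharpness, are the
results of~\cite{ZG,BGH}. A degree bound $O(\delta^{-L/2})$ is stated,
without a size estimate, in~\cite[Remark~2.24]{BGH}. What is new here is
the dependence on $b$, in both the upper and the lower bounds. We use two
tools from~\cite{ZG}, stated in Proposition~\ref{prop:ZG} and before
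Lemma~\ref{lem:corner}. Section~\ref{sec:related} gives further
comparisons.

\section{Preliminaries}
\paragraph{Conventions.}
Constants $c,C>0$ may change from line to line. They may depend on the
generators, $L$, and $D$, but not on $\delta$, $b$, or $d$. The notation
$\NN[d,b]$ is used for any module $\NN$ with specified generators. We write
$|F|_1$ for the sum of the absolute values of the monomial coefficients of
$F$. For a vector $P=(P_1,\dots,P_N)$, we put $\sq P=\sum_jP_j^2$ and
denote its Hermitian norm by $|P|$. By Putinar's theorem~\cite{Putinar},
\eqref{eq:setting} implies $1-x_j^2\in\M$; we fix certificates for these
$n$ polynomials.

\paragraph{Classical inequalities.}
Let $R$ be a univariate polynomial of degree at most $N$, with scalar or
vector coefficients, and let $\|R\|=\max_{[-1,1]}|R|$. The inequalities of
Markov, Chebyshev, and Bernstein~\cite{BE} give, respectively,
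\begin{equation}\label{eq:classical}
 \|R'\|\le N^2\|R\|,\qquad
 |R(t)|\le(2|t|)^N\|R\|,\qquad
 |R(\zeta)|\le e^{N|\zeta|}\|R\|,
\end{equation}
for real $|t|\ge1$ and complex $\zeta$. The last one uses
$|\zeta+\sqrt{\zeta^2-1}|\le|\zeta|+\sqrt{1+|\zeta|^2}\le e^{|\zeta|}$.
Let $T_N,U_N$ be the Chebyshev polynomials of the two kinds. For odd $N$
we have $|T_N(\sin\varphi)|=|\sin N\varphi|$, and hence
\begin{equation}\label{eq:sinc}
 |T_N(t)|\le\min\{1,N|t|\}\quad(|t|\le1),\qquad
 |T_N(t)|\ge\tfrac2\pi N|t|\quad(|t|\le1/N).
\end{equation}

\paragraph{Elementary certificates.}
The following two lemmas add size estimates to standard constructions.
For the use of Chebyshev coefficient norms on the cube,
compare~\cite{GKV}.

\begin{lemma}[Absorbing a small error]\label{lem:absorb}
Assume \eqref{eq:setting}. If $d\ge2$, $\deg E\le d$, $0<\tau\le1$, and
$\|E\|\le\tau(2d+1)^{-n}$, then $\tau+E\in\M[Cd,C\log d]$.
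\end{lemma}
\begin{proof}
Expand $E=\sum e_\alpha T_\alpha$, where
$T_\alpha=\prod_jT_{\alpha_j}(x_j)$. Orthogonality gives
$|e_\alpha|\le2^{\#\{j:\alpha_j\ne0\}}\|E\|$, so
$\sum|e_\alpha|\le\tau$. Thus $\tau+E$ is a nonnegative combination, of
total weight $\tau$, of $1$ and the polynomials
\[
 1\pm T_\alpha=\tfrac12(1\pm T_\alpha)^2
 +\tfrac12\sum_{j:\alpha_j\ne0}(1-x_j^2)\,U_{\alpha_j-1}(x_j)^2
  \prod_{i<j}T_{\alpha_i}(x_i)^2.
\]
Insert the fixed certificates for $1-x_j^2$ and use $\|U_{k-1}\|\le k$.
\end{proof}

\begin{lemma}[Univariate positivity]\label{lem:uni}
Let $R\ge0$ on $[-1,1]$ and $\deg R\le N$.
\begin{enumerate}
\item[(a)] For each integer $J\ge N$, the polynomial
$R^+=R+\|R\|(3t/2)^{2J}$ is SOS, and $|R^+-R|\le(3/4)^{2J}\|R\|$ on
$[-\frac12,\frac12]$.
\item[(b)] There are SOS polynomials $s_0,s_1$ of degree at most $N+1$
with $R=s_0+(1-t^2)s_1$ and $\|s_0\|,\|s_1\|\le(N+1)^2\|R\|$.
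\end{enumerate}
\end{lemma}
\begin{proof}
For $|t|\ge1$ we have $(3t/2)^{2J}\ge(2|t|)^N$. By \eqref{eq:classical},
$R^+$ is nonnegative on $\R$, which proves (a). The Markov--Luk\'acs
theorem gives the representation in (b), with both summands of degree at
most $N+1$. Each summand lies between $0$ and $\|R\|$ on $[-1,1]$. The
second vanishes at $\pm1$, so Markov's inequality bounds it by
$(1-|t|)(N+1)^2\|R\|$. Divide by $1-t^2$.
\end{proof}

\paragraph{Stengle identities inside the module.}
Our first tool from~\cite{ZG} is the following.

\begin{proposition}[Zhao--Gan]\label{prop:ZG}
Fix $D$ and a finitely generated Archimedean module $\NN$ with nonempty
feasible set. Suppose that $\deg a\le D$, $\|a\|\le1$, and $a\ge s$ on the
feasible set, where $0<s\le1/2$. Then
\[
 ap=1+r,\qquad p,r\in\NN[k,k],\qquad k=C\log^2(2/s),
\]
with $C$ independent of $a$ and $s$. If $\NN$ is a preordering or has at
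most two generators, one can take $k=C\log(2/s)$.
\end{proposition}
\begin{proof}
The last assertion is contained in \cite[Lemmas~4.1 and~9.2]{ZG}, which
give bounded degree and size $O(s^{-\nu})$ for a fixed $\nu$.

After a fixed rescaling of the variables and of $a$,
\cite[Eq.~(6.3)]{ZG} gives $ap=1+r$, where the multipliers of $p$ and $r$
are sums of squares of power series. The squares of the norms
$\sum_\alpha|c_\alpha|2^{|\alpha|}$ of these series have sum at most
$\exp(C\log^2(2/s))$. Truncate every series at degree
$T=\lceil C'\log^2(2/s)\rceil$ to obtain $\tilde p,\tilde r\in\NN$. For
large $C'$, the polynomial $E=a\tilde p-1-\tilde r$ has $|E|_1\le1/2$.
Then
\[
 a(2\tilde p)=1+\bigl(2\tilde r+(1+2E)\bigr),
\]
and \cite[Lemma~3.1]{ZG} certifies $1+2E$ with degree $O(T)$ and
coefficient norms $e^{O(T)}$. Passing to maxima on $Q$ in the original
variables costs another factor $e^{O(T)}$.
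\end{proof}

\section{From Stengle identities to certificates of prescribed size}
\label{sec:elim}
\paragraph{Proof strategy.}
To remove $p$ from $ap=1+r$, we need a univariate square that is very
small on $[0,1]$ and at least one on $[-1,-\varepsilon]$. A squared
Chebyshev polynomial, as used in~\cite{ZG}, is exponentially large at
$-1$. We first widen the gap $[-\varepsilon,0]$ by a polynomial map of
$[-1,1]$ onto itself. A Chebyshev polynomial of lower degree then
suffices.

For odd $N$, define
\[
 w_N(t)=\frac1{Z_N}\int_0^t\frac{T_N(s)^2}{s^2}\,ds,\qquad
 Z_N=\int_0^1\frac{T_N(s)^2}{s^2}\,ds.
\]
This is an odd increasing polynomial of degree $2N-1$ with $w_N(1)=1$.
By \eqref{eq:sinc}, $Z_N\le2N$ and
\begin{equation}\label{eq:w}
 w_N(t)\ge\tfrac2{\pi^2}\min\{Nt,1\}\ge\tfrac15\min\{Nt,1\}
 \qquad(0\le t\le1).
\end{equation}

\begin{lemma}[A steep square of bounded height]\label{lem:steep}
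Let $0<\varepsilon\le1$ and $1\le A\le b$. There is a square
$\beta\in\R[t]$ of degree at most
$C\bigl(A/\sqrt\varepsilon+A^2/(\varepsilon b)\bigr)$ such that
\[
 \beta\le e^{-A}\ \text{on }[0,1],\qquad
 \beta\ge1\ \text{on }[-1,-\varepsilon],\qquad
 \|\beta\|\le e^{Cb}.
\]
\end{lemma}
\begin{proof}
Decreasing $b$ if necessary, assume $b\le A/\sqrt\varepsilon$. Choose an
odd $N$ with $A^2/(\varepsilon b^2)\le N\le3A^2/(\varepsilon b^2)$, and put
\[
 k=\lceil3b\rceil,\qquad \beta=e^{-A}\,T_k(1-2w_N)^2.
\]
The degree is at most $4kN\le CA^2/(\varepsilon b)$. The bound on $[0,1]$
is immediate, and $\|\beta\|\le T_k(3)^2\le6^{2k}$. On $[-1,-\varepsilon]$,
\eqref{eq:w} gives $y:=-w_N(t)\in[A^2/(5b^2),1]$. Since
$T_k(1+2y)=\cosh(2k\operatorname{arsinh}\sqrt y)\ge\frac12e^{k\sqrt y}$,
we obtain $\beta\ge\frac14\exp(6A/\sqrt5-A)\ge1$ there.
\end{proof}

\begin{proposition}[Elimination within a size budget]\label{prop:elim}
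Assume \eqref{eq:setting}. Let $\deg a\le D$, $\|a\|\le1/2$, and
$0<\varepsilon\le1/2$. Suppose that $ap=1+r$ with $p,r\in\M[d_0,A]$, where
$d_0\ge2$ and $A\ge\log(d_0/\varepsilon)$. Then, for every $b\ge A$,
\[
 a+2\varepsilon\in\M\Bigl[C\Bigl(d_0+\frac A{\sqrt\varepsilon}
                         +\frac{A^2}{\varepsilon b}\Bigr),\ Cb\Bigr].
\]
\end{proposition}
\begin{proof}
Again assume $b\le A/\sqrt\varepsilon$, so that
$N:=A^2/(\varepsilon b)\ge A/\sqrt\varepsilon\ge b$. Let $\gamma\ge1$ be a
constant to be chosen, and put $\tau=e^{-\gamma A}$. Apply
Lemma~\ref{lem:steep} with $\gamma A$ and $\gamma b$. The polynomials
\[
 R_0=t+\varepsilon+\beta,\qquad R_1=\tau-t\beta
\]
are nonnegative on $[-1,1]$, with degree at most $C\gamma N$ and norm at
most $e^{C\gamma b}$. Lemma~\ref{lem:uni}(a) gives SOS polynomials $R_i^+$
of degree at most $C\gamma N$ with $|R_i^+-R_i|\le\tau$ on
$[-\frac12,\frac12]$. From $r=ap-1$ we obtain
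\begin{equation}\label{eq:elim}
 a+\varepsilon=R_0(a)+\beta(a)\,r+R_1(a)\,p-\tau p.
\end{equation}
Consequently,
\[
 a+2\varepsilon=\bigl(R_0^+(a)+\beta(a)\,r+R_1^+(a)\,p\bigr)
                +(\varepsilon+E),\qquad \|E\|\le Ce^{(1-\gamma)A}.
\]
The first bracket lies in $\M[d,C\gamma b]$ with $d=C\gamma(d_0+N)$, and
$\deg E\le d$. The hypothesis on $A$ gives $A\ge1$,
$\varepsilon\ge e^{-A}$, and $d\le C\gamma e^{2A}$. A sufficiently large
constant $\gamma$ therefore ensures $\|E\|\le\varepsilon(2d+1)^{-n}$, and
Lemma~\ref{lem:absorb} certifies $\varepsilon+E$.
\end{proof}

\section{Stengle identities of small size}\label{sec:local}
\paragraph{Proof strategy.}
A refutation of the system $-a\ge0$, $g_1\ge0,\dots,g_m\ge0$ is a Stengle
identity for $a$. We refute the system on small cubes and add the
refutations with localized weights. The local systems vary with the cube,
so we first need a bound that is uniform in the generators.

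\subsection{A uniform refutation bound}
\begin{lemma}\label{lem:uniform}
Fix $n,V,D'$. Let $G_1,\dots,G_V\in\R[\xi_1,\dots,\xi_n]$ have degree at
most $D'$ and coefficients in $[-1,1]$. Suppose that
$\min_\nu G_\nu\le-\theta$ on $Q$, where $0<\theta\le1$. Then
\[
 -1=\sigma_0+\sum_{\nu=1}^V\sigma_\nu G_\nu+\sum_{j=1}^n\tau_j(1-\xi_j^2),
\]
where the SOS multipliers have degree at most $k$ and norm at most $e^k$,
for an integer $k\le C(n,V,D')\log^2(2/\theta)$.
\end{lemma}
\begin{proof}
Treat the $N$ coefficients of the $V$ polynomials as new variables
$\mathbf c$, and let $\mathbf c^*$ be their given values. The polynomials
$G_\nu(\mathbf c,\xi)$, $1-\xi_j^2$, and $1-c_i^2$ generate a fixed
Archimedean module, whose feasible set contains the origin. At any feasible
point, some $\nu$ satisfies
$G_\nu(\mathbf c,\xi)-G_\nu(\mathbf c^*,\xi)\ge\theta$, so
$|\mathbf c-\mathbf c^*|^2\ge\theta^2/N$. Thus
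\[
 a=|\mathbf c-\mathbf c^*|^2-s,\qquad s=\theta^2/(2N),
\]
is at least $s$ on the feasible set. Proposition~\ref{prop:ZG}, applied to
$a/(4N+1)$, gives an identity $ap=1+r$ with the required bounds. Setting
$\mathbf c=\mathbf c^*$ yields $-1=r+sp$. The generators $1-c_i^2$ become
nonnegative constants, and their terms join $\sigma_0$.
\end{proof}

\subsection{Localization}
\begin{proposition}[Localized Stengle identity]\label{prop:local}
Assume \eqref{eq:setting}. Let $\deg a\le D$ and $\|a\|\le1$, and suppose
that
\begin{equation}\label{eq:infeasible}
 \min\{-a,g_1,\dots,g_m\}\le-\eta\quad\text{on }3Q,\qquad0<\eta\le\tfrac14.
\end{equation}
For $\sqrt\eta\le\rho\le1$, put $A=\log(1/\eta)+\log^2(\rho^2/\eta)$. Then
\[
 ap=1+r\qquad\text{with}\qquad p,r\in\M[CA/\rho,\,CA].
\]
\end{proposition}
\begin{proof}
Write $h_0=-a$, $h_i=g_i$ for $1\le i\le m$, and $\theta=\eta/\rho^2\le1$.

\medskip\noindent\emph{Cancelling the linear parts.}
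Fix $z\in Q$ and use the coordinate $\xi=(x-z)/\rho$. For $\lambda$ in the
standard simplex $\Delta\subset\R^{m+1}$, put
\[
 G_\lambda(\xi)=\rho^{-2}\sum_{i=0}^m\lambda_ih_i(z+\rho\xi),
\]
and let $\Lambda_\lambda$ be the sum of its terms of degree at most one.
These terms may be large, but the coefficients of
$G_\lambda-\Lambda_\lambda$ are bounded by a constant. Hence there is a
constant $C_1$ such that, for each $\xi_0\in Q$, the function
$G_\lambda(\xi)-C_1|\xi-\xi_0|^2$ is concave in $\xi\in2Q$. It is affine in
$\lambda$, and by \eqref{eq:infeasible} its minimum over $\lambda$ is at
most $-\theta$ at every $\xi\in2Q$. The minimax theorem gives one
$\lambda\in\Delta$, depending on $\xi_0$, with
\[
 G_\lambda(\xi)\le-\theta+C_1|\xi-\xi_0|^2\qquad(\xi\in2Q).
\]
For a suitable constant $C_2$, this $\lambda$ belongs to
\[
 \Pi=\{\lambda\in\Delta:\ \Lambda_\lambda\le C_2
        \text{ at the $2^n$ vertices of }2Q\}.
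\]
The polytope $\Pi$ does not depend on $\xi_0$, and the number of its
vertices is bounded in terms of $m$ and $n$. Since $G_\lambda(\xi_0)$ is
linear in $\lambda$, some vertex $\lambda$ of $\Pi$ satisfies
$y:=-G_\lambda(\xi_0)\ge\theta$.

For this vertex put $\mu=C_2-\Lambda_\lambda(0)$. The inequalities defining
$\Pi$ say that the absolute values of the linear coefficients of
$\Lambda_\lambda$ sum to at most $\mu/2$. It follows that
$|G_\lambda|_1\le2\mu+C$ and $y\ge\mu/2-C$. Therefore
\[
 1+|G_\lambda|_1\le4y+C\le Cy/\theta.
\]
We have shown that the polynomials $G_\lambda/(1+|G_\lambda|_1)$, indexed
by the vertices of $\Pi$, have pointwise minimum at most $-c\theta$ on $Q$.

\medskip\noindent\emph{The local identity.}
Apply Lemma~\ref{lem:uniform} to these polynomials. We may use the same
integer $k\le CA$ for every $z$. Each of the polynomials is a combination
of the $h_i$ with coefficients in $[0,\rho^{-2}]$. For an integer
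$J\ge k$, the univariate polynomial $1-\xi_j^2+\xi_j^{2J}$ is nonnegative,
hence SOS. Adding $\psi_z=\sum_j\tau_j\xi_j^{2J}$ to both sides of the
refutation gives
\begin{equation}\label{eq:local-id}
 -1+\psi_z=s_z+\sum_{i=0}^ms_{z,i}h_i,
\end{equation}
where $s_z$ and the $s_{z,i}$ are SOS of degree at most $3J$. Put
$X=\max\{1,2|\xi_1|,\dots,2|\xi_n|\}$. By \eqref{eq:classical} on lines
through $\xi=0$, each multiplier from Lemma~\ref{lem:uniform} is at most
$e^kX^k$ on $\R^n$. Since $|\xi_j|\le X/2$, we get
\begin{equation}\label{eq:local-growth}
 0\le\psi_z\le ne^k4^{-J}X^{3J},\qquad
 s_z,\ s_{z,i}\le C\rho^{-2}e^kX^{3J}.
\end{equation}

\medskip\noindent\emph{Patching.}
Choose an odd $N\in[4/\rho,6/\rho]$ and define the square
\[
 \phi(t)=\Bigl(\frac{T_N(t/2)}{Nt/2}\Bigr)^{4J}.
\]
By \eqref{eq:sinc}, $\phi(t)\le\min\{1,\rho/(2|t|)\}^{4J}$ on $[-2,2]$. Thus
\begin{equation}\label{eq:weight}
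 \prod_j\phi(x_j-z_j)\le X^{-4J}\qquad(x,z\in Q).
\end{equation}
Also $\phi(0)=1$, so Markov's inequality gives $\phi(t)\ge1/2$ for
$|t|\le(4JN)^{-2}$. Let $Z=(4JN)^{-2}\mathbb Z\cap[-1,1]$. The SOS
polynomial $W(t)=2\sum_{t_0\in Z}\phi(t-t_0)$ then satisfies
$1\le W\le2|Z|$ on $[-1,1]$.

Multiply \eqref{eq:local-id} by $2^n\prod_j\phi(x_j-z_j)$ and sum over
$z\in Z^n$. The result is
\[
 -\prod_jW(x_j)+E=s+\sum_{i=0}^ms_ih_i,
\]
where $s$ and the $s_i$ are SOS and all terms have degree at most $d=CJN$.
By \eqref{eq:local-growth} and \eqref{eq:weight},
\[
 \|E\|\le C|Z|^ne^k4^{-J},\qquad
 \|s\|,\ \|s_i\|\le C|Z|^n\rho^{-2}e^k.
\]
Take $J=\lceil\gamma A\rceil$. Since $N\le6e^A$ and $|Z|\le3(4JN)^2$, a
large constant $\gamma$ gives $\|2E\|\le(2d+1)^{-n}$, while $\|s\|$ and the
$\|s_i\|$ are at most $e^{CA}$. Recalling that $h_0=-a$, we have
$a(2s_0)=1+r$ with
\[
 r=2s+2\sum_{i=1}^ms_ig_i+(1-2E)
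   +2\sum_{j=1}^n\bigl(W(x_j)-1\bigr)\prod_{i<j}W(x_i).
\]
Lemma~\ref{lem:absorb} certifies $1-2E$. Lemma~\ref{lem:uni}(b) and the
fixed certificates for $1-x_j^2$ certify the last sum. All degrees are
$O(JN)=O(A/\rho)$, and all sizes are $e^{O(A)}$.
\end{proof}

\subsection{Completion of the upper bound}\label{subsec:upper}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $a=(f-\delta/2)/4$ and $\varepsilon=\delta/16$. Then $\|a\|\le1/2$,
$a|_K\ge\delta/8$, and $a+2\varepsilon=f/4$.

Suppose first that $b\ge\ell^2/16$. Proposition~\ref{prop:ZG} supplies the
hypothesis of Proposition~\ref{prop:elim} with $d_0=A=C\ell^2$. Use the size
parameter $\max\{A,b\}\le Cb$. The resulting degree is
$O(\ell^2/\sqrt\delta+\ell^4/(\delta b))$.

Now let $\ell\le b<\ell^2/16$. The Lipschitz constant of $a$ on $3Q$ is
bounded in terms of $n$ and $D$. Hence $a\ge\delta/16$ within distance
$c\delta$ of $K$. At the other points of $3Q$, \eqref{eq:loj} gives
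$\min_ig_i\le-c\delta^L$. Thus \eqref{eq:infeasible} holds with
$\eta=c\delta^L$, and we may assume $\eta\le e^{-\ell}$. Put
\[
 \rho=\sqrt\eta\,e^{2\sqrt b}\le1.
\]
Then $\log(1/\eta)+\log^2(\rho^2/\eta)\le Cb$, so
Proposition~\ref{prop:local} gives $ap=1+r$ with $p,r\in\M[d_0,Cb]$ and
\[
 d_0\le Cb\,\delta^{-L/2}e^{-2\sqrt b}\le C\delta^{-L/2}e^{-\sqrt b}.
\]
Also $\log(d_0/\varepsilon)\le C\ell\le Cb$. Apply
Proposition~\ref{prop:elim} with both $A$ and the size parameter equal to
$Cb$. The degree is $O(d_0+b/\delta)$, and $b/\delta\le\ell^4/(\delta b)$
in this range.
\end{proof}

\section{Growth estimates in the complex domain}\label{sec:growth}
We compare two estimates for the factors of a certificate near a corner.
The first limits their growth in terms of degree and size. The second says
that they must grow.

We use the two-constants theorem~\cite{Ransford} in the following form.
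Let $F$ be a holomorphic vector function on the slit disk
$\{|\zeta|<\rho\}\setminus[0,\rho)$. Suppose that $|F|\le e^{B}$ there,
where $B\ge0$, and that $\limsup|F|\le1$ at every point of the slit. Then
\begin{equation}\label{eq:slit}
 \log|F(\zeta)|\le\tfrac4\pi B\sqrt{|\zeta|/\rho}.
\end{equation}
Indeed, $w=\sqrt{\zeta/\rho}$ maps the domain onto the upper half-disk.
The harmonic measure of the semicircle at $w$ is
$\frac2\pi\arg\frac{1+w}{1-w}\le\frac4\pi|w|$, and $\log|F|$ is
subharmonic.

For $d,b\ge1$ and $s>0$, put
\[
 \Gamma(d,b,s)=\sqrt{d\min\{b,d\}\,s}+ds.
\]

\begin{lemma}[Extrapolation under a size bound]\label{lem:growth}
Let $P$ be a vector of polynomials of degree at most $d$ with $|P|\le e^b$
on $Q$, where $d,b\ge1$. Let $z\in[0,\frac18]^n$, and let
$\zeta\in\mathbb C^n$ satisfy $\max_j|\zeta_j|\le s$.
\begin{enumerate}
\item[(a)] We have $|P(z+\zeta)|\le\exp(b+2nds)$.
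\item[(b)] If also $|P|\le H$ on $z+[0,\frac18]^n$, where $H\ge1$, then
$|P(z+\zeta)|\le H\exp(C\,\Gamma(d,b,s))$, with $C$ depending only on $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply the last inequality of \eqref{eq:classical} in each
variable, on the interval $z_j+[-\frac12,\frac12]$.

For (b), put $b_*=\min\{b,d\}$ and $\rho=b_*/(8d)$. Chebyshev's inequality
in each variable gives $|P/H|\le e^{Cd}$ on $Q$. Together with the size
bound, this shows $|P/H|\le e^{Cb_*}$ on $Q$. If $s\ge\rho$, then
$b_*\le8ds$, and (a) proves the claim.

If $s<\rho$, then (a) bounds $|P/H|$ by $e^{Cb_*}$ on the polydisk of
radius $\rho$ about $z$. Start from the bound $1$ on $z+[0,\rho]^n$, and
make the variables complex one at a time using \eqref{eq:slit}. Each step
multiplies the bound by at most
$\exp(Cb_*\sqrt{s/\rho})\le\exp(C\sqrt{db_*s})$.
\end{proof}

Our second tool from Zhao and Gan is \cite[Lemma~7.1]{ZG}. Suppose that
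$R>1$ and that finite vectors of real power series in $X,Y$ satisfy
\begin{equation}\label{eq:ZGcorner}
 (XY+1)\sq{A_3}=\tfrac12+\sq{A_0}+X\sq{A_1}+Y\sq{A_2}.
\end{equation}
Suppose also that the coefficient vectors $c_\alpha$ of each $A_i$ satisfy
$\sum_\alpha|c_\alpha|R^{|\alpha|}\le W_R$, where $W_R\ge1$. Their lemma
states that
\[
 \log W_R\ge\frac{\log^2R}{32\log16}-\frac{\log320}2.
\]
We need it in a rescaled form.

\begin{lemma}[Corner obstruction]\label{lem:corner}
Let $0<h\le\rho\le\frac18$, $\frac18\le\omega\le\frac14$, and $W\ge1$.
Let $P_0,\dots,P_4$ be vector functions with real Taylor coefficients,
holomorphic and satisfying $|P_i|^2\le W$ on the bidisk $|x|,|y|<\rho$. If
\[
 (xy+h^2)\sq{P_3}=\delta+\sq{P_0}+x\sq{P_1}+y\sq{P_2}
                  +(\omega-x^2-y^2)\sq{P_4},
\]
then $\log(W/\delta)\ge c\log^2(\rho/h)-C$, with absolute constants.
\end{lemma}
\begin{proof}
We may assume $R:=\rho/(2h)>1$. On the bidisk, $\omega-x^2-y^2$ has a
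holomorphic square root of modulus at most one. Substitute
$(x,y)=(hX,hY)$ and divide the identity by $2\delta$. We obtain
\eqref{eq:ZGcorner}, where $A_0,\dots,A_3$ are $(2\delta)^{-1/2}$ times
\[
 \bigl(P_0,\ \sqrt{\omega-x^2-y^2}\,P_4\bigr),\qquad
 \sqrt h\,P_1,\qquad\sqrt h\,P_2,\qquad hP_3.
\]
These four vectors $A_i$ are bounded by $\sqrt{W/\delta}$ on the bidisk of
radius $2R$. By Cauchy's estimates, we can take $W_R=4\sqrt{W/\delta}$.
\end{proof}

\section{A fixed module attaining all three terms}\label{sec:lower}
The module \eqref{eq:example} consists of two blocks. One is $\NN_L$ from
\eqref{eq:NL}. The other is
\[
 \OO=\QM\bigl(x,\ y,\ u(xy+u^4),\ \tfrac14-x^2-y^2-u^2\bigr),
\]
which is \cite[Example~2.3]{BGH} with a smaller ball. Its feasible set is
the part of the ball in the nonnegative orthant. For either block, write
the multipliers of a certificate as $\sigma_i=\sq{P_i}$, $0\le i\le4$, in
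the order of the generators. We assume $\delta\le1/16$.

\subsection{The first two terms}
\begin{proposition}\label{prop:orthant}
If $\delta$ is sufficiently small, $b\ge1$, and $u+\delta\in\OO[d,b]$, then
\[
 d\ge c\Bigl(\frac{\ell^2}{\sqrt\delta}
       +\frac{\ell^4}{\delta\max\{b,\ell^2\}}\Bigr).
\]
\end{proposition}
\begin{proof}
Let $z=(\delta,\delta,\delta)$. On $z+[0,\frac18]^3$, every generator is at
least $\delta^3$ and $u+\delta\le1$. Hence $\sigma_i\le\delta^{-3}$ there.
Write $\Gamma=\Gamma(d,b,\delta)$. Lemma~\ref{lem:growth}(b), with
$s=3\delta$, gives
\[
 |P_i(x,y,-2\delta)|^2\le\delta^{-3}e^{C\Gamma}
 \qquad(x,y\in\mathbb C,\ |x|,|y|\le\delta).
\]
On the plane $u=-2\delta$, the certificate reads
\[
 (xy+16\delta^4)\,2\delta\sigma_3
 =\delta+\sigma_0+x\sigma_1+y\sigma_2
  +(\tfrac14-4\delta^2-x^2-y^2)\sigma_4.
\]
Lemma~\ref{lem:corner}, with $h=4\delta^2$ and $\rho=\delta$, yields
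\[
 4\log(1/\delta)+C\Gamma\ge c\log^2\bigl(1/(4\delta)\bigr)-C.
\]
Thus $\Gamma\ge c\ell^2$ for small $\delta$. Either $d\ge c\ell^2/\delta$
or $d\min\{b,d\}\ge c\ell^4/\delta$, and each alternative implies the
assertion.
\end{proof}

In particular, every certificate for $u+\delta$ in $\OO$ of degree
$O(\ell^2/\sqrt\delta)$ has size $\exp(\Omega(\ell^2/\sqrt\delta))$.

\subsection{The \L ojasiewicz term}
\begin{proposition}\label{prop:thin}
Let $L\ge2$ be an integer, $b\ge\ell$, and $\delta-v\in\NN_L[d,b]$. Then,
for an absolute constant $\kappa\ge1$,
\[
 d\ge\tfrac18(2\delta)^{-L/2}e^{-\kappa\sqrt b}.
\]
\end{proposition}
\begin{proof}
Put $h=(2\delta)^{L/2}$ and $\rho=1/(8d)$. If $h>\rho$, there is nothing
to prove. Otherwise, restrict the certificate to $v=2\delta$:
\begin{equation}\label{eq:thin}
 (xy+h^2)\sigma_3=\delta+\sigma_0+x\sigma_1+y\sigma_2
  +(\tfrac14-4\delta^2-x^2-y^2)\sigma_4.
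\end{equation}
Lemma~\ref{lem:growth}(a) gives $|P_i(x,y,2\delta)|^2\le e^{Cb}$ for complex
$|x|,|y|\le\rho$. Lemma~\ref{lem:corner} then shows that
$\log^2(\rho/h)\le C(b+\ell)\le Cb$, which is the claim.
\end{proof}

\subsection{Combining the blocks}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{The exponent.}
Feasibility forces $u\ge0$ and $v\le0$, and the origin is feasible. So the
minimum of $u-v$ is zero. The point with small $v=t>0$ and all other
coordinates zero has distance $t$ from the feasible set and violation
$t^L$. No exponent below $L$ is therefore possible.

Conversely, take a point of $3Q$ at which every generator is at least
$-\epsilon$. We may assume that $\epsilon$ is small. Scale the point into
the ball, and replace $x,y,x',y'$ by their positive parts. This moves it by
$O(\epsilon)$ and leaves violations of at most $\epsilon'=C\epsilon$. If
$u<0$, then $|u|^5\le\epsilon'$, and we set $u=0$. Next replace $x',y'$ by
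$(x'-\sqrt{\epsilon'})_+$ and $(y'-\sqrt{\epsilon'})_+$. Their new product
is at most $(x'y'-\epsilon')_+\le(-v^L)_+$. Finally, if $v^L>0$, then
$|v|^L\le\epsilon'$, and we set $v=0$. No coordinate has increased in
absolute value, so the resulting point is feasible. The total displacement
is $O(\epsilon^{1/L})$, since $L\ge5$.

\medskip\noindent\emph{The lower bound.}
Suppose that $u-v+\delta\in\M_L[d,b']$. Setting either block of variables
to zero gives
\[
 u+\delta\in\OO[d,b'],\qquad \delta-v\in\NN_L[d,b'].
\]
At $x=y=0$, \eqref{eq:thin} gives $e^{b'}\ge\delta(2\delta)^{-L}$. Hence
$b'>\ell$ for small $\delta$, and both propositions apply.

If $b'\ge\ell^2/(4\kappa^2)$, Proposition~\ref{prop:orthant} gives
$d\ge c\ell^4/(\delta b')$. If not, Proposition~\ref{prop:thin} gives
$d\ge c\delta^{-L/2}e^{-\ell/2}\ge c\delta^{-2}$, which implies the same
bound. In both cases,
\[
 d\ge c_0\Bigl(\frac{\ell^2}{\sqrt\delta}+\frac{\ell^4}{\delta b'}
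        +\delta^{-L/2}e^{-\kappa\sqrt{b'}}\Bigr)
\]
for a constant $c_0>0$. Take $b'=cb$ with $c<\min\{c_0,\kappa^{-2}\}$. Then
$d\ge c_0\Phi_L(\delta,b)>c\,\Phi_L(\delta,b)$.
\end{proof}

\section{Sharp trade-offs for preorderings and two generators}
\label{sec:pre}
In these cases the Stengle identity already has polynomial size, so no
localization is needed.

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
Define $a$ and $\varepsilon$ as in Section~\ref{subsec:upper}.
Proposition~\ref{prop:ZG} now allows $d_0=A=C\ell$. The upper bound follows
from Proposition~\ref{prop:elim} with size parameter $\max\{A,b\}$.

For the lower bound, put $g=u(x^2+u^4)$ and $B=\frac14-x^2-u^2$. Suppose
that
\[
 u+\delta=\sigma_0+B\sigma_1+g(\sigma_2+B\sigma_3)
\]
has degree at most $d$ and size at most $e^b$. On
$(\delta,\delta)+[0,\frac18]^2$ we have $B\ge1/8$, $g\ge u\delta^2$, and
$u+\delta\le2u$. So $\sigma_2,\sigma_3\le16\delta^{-2}$ there. At
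$(x,u)=(0,-2\delta)$ we have $g=-32\delta^5$ and $0<B<1$, so one of
$\sigma_2,\sigma_3$ is at least $\delta^{-4}/64$.
Lemma~\ref{lem:growth}(b) gives $\Gamma(d,b,\delta)\ge c\ell$ for small
$\delta$. Either $d\ge c\ell/\delta$ or $d\min\{b,d\}\ge c\ell^2/\delta$.
Since $b\ge\ell$, both alternatives imply $d\ge c\,\Psi(\delta,b)$.
\end{proof}

The lower bound also holds for the smaller cone $\QM(g,B)$, which has two
generators.

\section{Consequences for certificates and relaxations}\label{sec:cons}
\subsection{The separation in three variables}
\begin{proof}[Proof of Corollary~\ref{cor:sep}]
For (i), use
\[
 \delta-v=(\delta-v+\delta^{1-L}v^L)+\delta^{1-L}\,xy
          +\delta^{1-L}(-xy-v^L).
\]
The first bracket is a nonnegative univariate polynomial, hence SOS.

For (ii), note that $v=0$ on the feasible set. Apply
Proposition~\ref{prop:ZG} to $a=\delta^2-v^2$ to get $ap=1+r$ with
$p,r\in\NN_L[k,k]$ and $k=C\ell^2$. Put
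$\beta=2\delta\,(v/(2\delta))^{2J}$ and $\tau=4^{-J}$. As in
\eqref{eq:elim},
\[
 3\delta-v=(2\delta-v+\beta)+\beta r+(\tau-a\beta)p+(\delta-\tau p).
\]
The univariate polynomials $2\delta-v+\beta$ and $\tau-a\beta$ are
nonnegative on $\R$. For $J=\lceil Ck\rceil$, Lemma~\ref{lem:absorb}
certifies the last bracket. Now replace $\delta$ by $\delta/3$.

The final assertion follows from Proposition~\ref{prop:thin}.
\end{proof}

\subsection{Minimizers without Lagrange multipliers}
Without the logarithmic factors, the trade-off occurs for a broad class of
problems.

\begin{theorem}\label{thm:kkt}
Assume \eqref{eq:setting}. Let $f\ge0$ on $K$ and $f(x^*)=0$, where
$x^*\in K$. Suppose that $K$ contains $n$ segments starting at $x^*$ in
linearly independent directions. Suppose also that $\nabla f(x^*)$ is not a
nonnegative combination of the gradients of the generators vanishing at
$x^*$. Then there is $c=c(f,\M)>0$ such that, for all sufficiently small
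$\delta$ and every $b\ge\ell$,
\[
 f+\delta\in\M[d,b]\quad\Longrightarrow\quad d\min\{b,d\}\ge c/\delta.
\]
\end{theorem}
\begin{proof}
We may assume $d\le1/\delta$. Then $b_*=\min\{b,d\}\ge\max\{1,\log d\}$.
Let $I=\{i\ge0:g_i(x^*)>0\}$. By Farkas' lemma, some direction $e$
satisfies $\partial_ef(x^*)=-1$ and $\partial_eg_i(x^*)\ge0$ for all
$i\notin I$. Differentiating the certificate gives
\[
 \sum_{i\in I}\partial_e(\sigma_ig_i)(x^*)\le-1.
\]
For $i\in I$ and $x\in K$ near $x^*$, the certificate also gives
$\sigma_i(x)\le C(\delta+|x-x^*|)$. For small $\delta$, some $i\in I$
therefore has $|\nabla\sigma_i(x^*)|\ge c$.

Parametrize the given segments by $t\in[0,1]$, shortening them by a fixed
factor so that these estimates apply and their extensions to $|t|\le1$ lie
in $Q$. On one of them, $\sigma_i=\sq{P(t)}$ has derivative at least $c$ in
absolute value at $t=0$. Hence
\[
 |P(t)|^2\le C_1^2(\delta+t)\quad(0\le t\le1),\qquad
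 |P'(0)|\ge c\delta^{-1/2}.
\]
Put $\rho=b_*/d$ and $s=1/(db_*)$. As in Lemma~\ref{lem:growth},
$|P|\le e^{Cb_*}$ on $|\zeta|\le\rho$. The function
\[
 F(\zeta)=\frac{P(\zeta)}{C_1\bigl(\sqrt{\delta+s}+\sqrt{-\zeta}\bigr)}
\]
is holomorphic on the slit disk and has modulus at most one on the slit.
It is bounded by $e^{Cb_*}$, because $\operatorname{Re}\sqrt{-\zeta}\ge0$
and $\log(1/s)\le2b_*$. Since $s/\rho=b_*^{-2}$, \eqref{eq:slit} gives
$|P|\le C\sqrt{\delta+s}$ for $|\zeta|<s$. Cauchy's estimate yields
$c\delta^{-1/2}\le C\sqrt{\delta+s}/s$, and therefore $s\le C\delta$.
\end{proof}

\begin{remark}[Stengle's example]
Let $t=(1-4x^2)/8$, $\M=\QM(t^3)$, and $f=t$. This is a rescaling of the
example in~\cite{Stengle}, and Theorem~\ref{thm:kkt} is sharp for it, up to
constant factors in $d$ and $b$. Put
$k=\lceil3\min\{b,\delta^{-1/2}\}\rceil$, let $N$ be the least odd integer
with $N\ge5/(k^2\delta)$, and set $V=(1-T_k(1-2w_N(t)))/2$. Then
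$0\le V\le1$ for $0\le t\le1$. By \eqref{eq:w} and
$T_k(1+2y)\ge1+2k^2y$ for $y\ge0$, we also have $V\le-1$ for
$-1\le t\le-\delta$. The first bracket in
\[
 t+\delta=\bigl(\delta+t(1-V^2)\bigr)+t^3(V/t)^2
\]
is thus nonnegative for $x\in[-1,1]$. Lemma~\ref{lem:uni}(b) and Markov's
inequality give a certificate of degree $O(\delta^{-1/2}+1/(\delta b))$ and
size $e^{O(b)}$ for every $b\ge\ell$. The case $N=1$ of this identity is due
to Henrion and Safey El Din~\cite[Lemma~5]{HS}.
\end{remark}

\subsection{Trigonometric certificates}
Replace the three variables of $\OO$ or $\NN_L$ by sines of three angles.
Allow arbitrary real trigonometric SOS multipliers, and measure their size
on the whole torus. Propositions~\ref{prop:orthant} and~\ref{prop:thin}
remain valid. To see this, let $T$ be a factor vector of coordinate degree
at most $d$, and put $P=T\circ\arcsin$. The proofs evaluate $P$ only on the
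polydisk of radius $1/2$. There $|\arcsin'|\le2$, so
Lemma~\ref{lem:growth}(a) follows from
\[
 |T(\theta)|\le e^{d\sum_j|\operatorname{Im}\theta_j|}\max_{\R^3}|T|.
\]
In part (b), Chebyshev's inequality is replaced by its trigonometric
form~\cite{BE}: the maximum on the circle is at most $e^{Cd}$ times the
maximum on an arc of fixed length. Lemma~\ref{lem:corner} requires only
holomorphy.

The Fourier Wiener size used in~\cite{ZG} dominates our size. Hence the
bound $\exp(O(\ell^2/\sqrt\delta))$ of \cite[Corollary~10.1]{ZG} cannot be
improved, in general, for certificates of degree $O(\ell^2/\sqrt\delta)$.

\subsection{Moment relaxations solved to a tolerance}
Fix $f$ with $\min_Kf=0$. Consider the linear functionals $\mathcal L$ on
polynomials of degree at most $d$ with $\mathcal L(1)=1$ whose moment and
localizing matrices, in the tensor Chebyshev basis, have no eigenvalue below
$-e^{-b}$. Define the relaxation error
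$\mathcal E(d,b)=-\inf_{\mathcal L}\mathcal L(f)$.

\begin{corollary}\label{cor:tolerance}
Assume \eqref{eq:setting}. For sufficiently large $d$ and all
$b\ge C\log^2d$,
\[
 \mathcal E(d,b)\le C\,\frac{\log^4d}{d\min\{b,d\}},
\]
where $C=C(f,\M)$. For $\OO$ and $f=u$, a lower bound of the same order
holds in this range. For $\NN_L$ and $f=-v$, with $L\ge2$, every fixed
$\nu>0$ gives $\mathcal E(d,\nu\log d)\ge d^{-2/L-o(1)}$.
\end{corollary}
\begin{proof}
Evaluation at a point of $K$ is strictly feasible for the perturbed
program, and for large $d$ the dual is feasible by Putinar's theorem.
Semidefinite duality gives
\[
 \mathcal E(d,b)=\min\Bigl\{\varepsilon+e^{-b}\sum_i\tr X_i:\
 f+\varepsilon=\sum_i\sigma_ig_i\text{ has degree at most }d\Bigr\},
\]
where $X_i$ ranges over the positive semidefinite Gram matrices of
$\sigma_i$. Necessarily $\varepsilon\ge0$. By \eqref{eq:gram},
\[
\begin{aligned}
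 f+\delta\in\M[d,b/2]&\ \Longrightarrow\
   \mathcal E(d,b)\le\delta+Ce^{-b/2},\\
 \mathcal E(d,b)\le\delta&\ \Longrightarrow\
   f+\delta\in\M[d,b+C\log d].
\end{aligned}
\]
Take $\delta=\gamma\log^4d/(d\min\{b,d\})$, so that $\ell\asymp\log d$.
For a large constant $\gamma$, Theorem~\ref{thm:main}(a) supplies the first
premise; its third term is bounded because $b\ge C\log^2d$. For a small
constant $\gamma$, Proposition~\ref{prop:orthant} contradicts the second
conclusion. For the last assertion, take $\delta=d^{-2/L-\alpha}$ with any
fixed $\alpha>0$, and use Proposition~\ref{prop:thin}.
\end{proof}

\section{Related work}\label{sec:related}
\paragraph{Degree bounds and the \L ojasiewicz exponent.}
Polynomial degree bounds whose exponents grow with $L$ were obtained by
Baldi and Mourrain~\cite{BM}, by Baldi, Mourrain, and
Parusi\'nski~\cite{BMP}, and by Heijmans-Kuryatnikova, Vera, and
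Zuluaga~\cite{HKVZ}. The results of~\cite{ZG,BGH} show that this dependence
is unnecessary when only degree is counted. Proposition~\ref{prop:thin}
shows that no construction of polynomial size can avoid it.

\paragraph{Lower bounds.}
Deriving degree lower bounds from extremal inequalities for polynomials
goes back to Stengle~\cite{Stengle}. The corner $x,y\ge0$, $xy\le-h^2$
exploits a gap between quadratic modules and preorderings of the kind
studied by Jacobi and Prestel~\cite{JP}. Its quantitative form, and the
idea of restricting a certificate to an infeasible plane to expose it, are
taken from~\cite{ZG}. The example in Theorem~\ref{thm:pre} is a variant of
the single-logarithm examples in~\cite{ZG,BGH}.

\paragraph{Large coefficients in SOS proofs.}
O'Donnell~\cite{OD} and Raghavendra and Weitz~\cite{RW} found systems whose
low-degree SOS proofs need exponentially many bits as the number of
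variables grows. Gribling, Polak, and Slot~\cite{GPS} give conditions under
which a fixed level of the hierarchy is computable in polynomial time. The
size--degree trade-offs of Atserias and Hakoniemi~\cite{AH} count monomials
in Boolean proofs. In our setting the dimension and the constraints are
fixed, and only the margin varies.

\paragraph{Polynomials with bounded coefficients.}
The replacement of Markov's factor $d^2$ by the degree times a logarithmic
size is known for polynomials with restricted coefficients; see Borwein and
Erd\'elyi~\cite{BE2} and Servedio, Tan, and Thaler~\cite{STT}. The latter
authors use it for weight--degree trade-offs of threshold functions.
Lemma~\ref{lem:growth}(b) is an extrapolation inequality of the same kind.

\paragraph{Numerical precision.}
Lasserre and Magron~\cite{LM} interpret solver tolerances through penalized
dual programs, as we do in Corollary~\ref{cor:tolerance}. Baldi and
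Ko\v cvara~\cite{BK} report that standard solvers can misrepresent
convergence rates even on small examples. Our corollary quantifies one
model of limited precision. It does not describe any particular solver.

\section{Discussion}
The quantity $\ell^2$ has two roles. In~\cite{ZG} it is a factor in the
optimal degree. Here it is also the order of the logarithmic size at which
the degree exponent stops depending on $L$. For the example of
Theorem~\ref{thm:main}, a certificate well below this threshold must nearly
resolve an infeasible corner of diameter $\delta^{L/2}$. Well above it, the
least product of degree and logarithmic size has order $\ell^4/\delta$,
until the degree reaches its unrestricted minimum.

We have proved sharpness of the full formula only for integers $L\ge5$, and
we have not determined the best constant in the exponent $\sqrt b$. The
lower bounds use the size of the multipliers slightly outside $K$. They
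leave open how much precision can be saved by a basis adapted to the
feasible set.

\end{document}
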